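# A Short Proof of Quadratic Convergence for Newton-Like Nonparametric Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANNICA is an approximate Newton's method on the unit sphere, introduced by Shen, Hüper and Smola for one-unit nonparametric ICA. Their main theorem states that, in the ideal ICA model, it converges locally quadratically to a correct separation. We give an elementary proof. An ANNICA step is exactly a FastICA step, up to sign, with a nonlinearity determined by the current iterate. A Taylor expansion in one real variable then bounds each coordinate of the update by a constant times the square of that coordinate of the iterate. The proof needs no critical point analysis, no Hessian and no derivative of the algorithmic map.

## 1 Introduction

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures [1]. Most algorithms do so by optimising a contrast function. Parametric contrasts are built from a nonlinearity fixed in advance, whereas nonparametric contrasts use a density estimate of the recovered signal, see [2].

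The best known parametric algorithm is FastICA [3,4]. Its local convergence was analysed by Hyvärinen [4], and later by Shen, Kleinsteuber and Hüper [5] and by Wei [6]. These analyses concern a fixed nonlinearity. For a kernel entropy contrast, Shen, Hüper and Smola proposed the Approximate Newton Nonparametric ICA algorithm (ANNICA) and showed that it is locally quadratically convergent [7, Theorem 4.1].

Theirs is the only proof of that theorem known to us. It identifies the correct separations as critical points, and then as fixed points. It next differentiates the algorithmic map and shows that the derivative vanishes there. The decisive computation, which is not displayed in that proof, amounts to evaluating the Hessian of the contrast as in [7, Lemma 4.2]. An appeal to the general theory of Newton-like methods on manifolds, e.g. [8], would still require both the critical points and this Hessian.

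In this paper we replace these steps by one identity and one scalar estimate. The identity puts ANNICA into FastICA form. The estimate holds at each point of the sphere separately, so we never differentiate the density estimate with respect to the iterate. No result from the cited papers is assumed.

The ingredients have precedents. The nonlinearity in our identity is, up to a constant factor, the derivative of the entropy estimate with respect to a data point. Pham [9] used such derivatives as score estimates, see also [10]. FastICA has been run with estimated nonlinearities by Hastie and Tibshirani [11] and by Watts and Manton [12], among others. Combining a Taylor expansion with independence is the idea of Hyvärinen's proof [4], which expands about the solution. We instead remove one source at a time, which is the leave-one-out device of Stein's method [13]. Our contribution is the exact identification of ANNICA with a FastICA step, and the proof that results.

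Section 2 fixes the model and the algorithm. Section 3 contains the complete proof. Section 4, which that proof does not need, treats unbounded sources, and Section 5 gives two examples.

## 2 Linear ICA Model and ANNICA

### 2.1 Linear Mixtures

Let the columns of $S\in\mathbb R^{m\times n}$ be $n$ samples of $m$ sources. We write $s=(s_1,\dots,s_m)^\top$ for a column chosen uniformly at random, so that the expectation $\mathbb E$ is the empirical mean. Subscripts on vectors denote coordinates, except that $e_k$ is the $k$-th standard basis vector. The *ideal ICA model* is the assumption

$$
s_1,\dots,s_m \text{ are independent},\qquad \mathbb E[s_l]=0,\qquad \mathbb E[s_l^2]=1 . \tag{1}
$$

Thus independence refers to the mean used by the algorithm. This is how it is used in [7], where empirical means are factorised to obtain equation (20). The reading in which $\mathbb E$ is a population mean is treated in Section 4.

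The whitened observations are $W=QS$ with $Q$ orthogonal. The algorithm below commutes with orthogonal changes of coordinates, so we may take $W=S$, as in [7]. The correct separations are then $e_1,\dots,e_m$, up to sign.

### 2.2 Contrast Function and Algorithm

Let the kernel $\phi:\mathbb R\to(0,\infty)$ be three times continuously differentiable. The choice in [7] is $\phi(t)=e^{-t^2/2}/\sqrt{2\pi}$, and a bandwidth can be absorbed into $\phi$. Let $\bar s$ be an independent copy of $s$. For $x$ on the unit sphere $S^{m-1}$, put

$$
y=x^\top s,\qquad \bar y=x^\top\bar s,\qquad p(t)=\mathbb E[\phi(t-y)]>0 .
$$

Primes always denote derivatives in the real variable $t$, with $x$ fixed. The contrast function is $\mathbb E[\log p(y)]$, and ANNICA is defined through

$$
g(x)=\mathbb E\left[\frac{\phi'(y-\bar y)}{p(y)}\,(s-\bar s)\right], \tag{2}
$$

$$
\tau(x)=\mathbb E\left[2\,\frac{p''(y)}{p(y)}-\frac{p'(y)^2}{p(y)^2}\right]-x^\top g(x), \tag{3}
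$$

$$
\zeta(x)=\tau(x)\,x-(I-xx^\top)\,g(x). \tag{4}
$$

Wherever $\tau(x)\neq0$, one step of the algorithm is

$$
\psi(x)=\frac{F(x)}{\|F(x)\|},\qquad F(x)=\frac{\zeta(x)}{\tau(x)} . \tag{5}
$$

These are equations (21) and (24)–(26) of [7]. The quantities $\rho_i,\widetilde\rho_i',\widetilde\rho_i''$ used there are the values of $p(y),p'(y),p''(y)$ at the $i$-th sample, and $g=\mathbb E_i^{emp}[\rho_i'/\rho_i]$. By (4),

$$
x^\top F(x)=1,\qquad\text{hence}\qquad \|F(x)\|\ge1 . \tag{6}
$$

## 3 Local Convergence of ANNICA

### 3.1 ANNICA as a FastICA Step

**Lemma 3.1.** *Fix $x\in S^{m-1}$ and define $\eta:\mathbb R\to\mathbb R$ by*

$$
\eta(t)=\frac{p'(t)}{p(t)}-\mathbb E\left[\frac{\phi'(y-t)}{p(y)}\right]. \tag{7}
$$

*Then*

$$
\zeta(x)=\mathbb E[\eta'(y)]\,x-\mathbb E[\eta(y)\,s]. \tag{8}
$$

*Proof.* In (2), average the term containing the factor $s$ over $\bar s$, and the term containing the factor $\bar s$ over $s$. Since $s$ and $\bar s$ have the same law, this gives $g(x)=\mathbb E[\eta(y)s]$. Next,

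$$
\eta'(t)=\frac{p''(t)}{p(t)}-\frac{p'(t)^2}{p(t)^2}+\mathbb E\left[\frac{\phi''(y-t)}{p(y)}\right].
$$

Put $t=\bar y$ and average. The last term becomes $\mathbb E[p''(y)/p(y)]$, so $\mathbb E[\eta'(y)]=\tau(x)+x^\top g(x)$ by (3). Finally, (4) reads $\zeta=(\tau+x^\top g)\,x-g$. □

The right hand side of (8) is the FastICA update with nonlinearity $\eta$. This function depends on $x$ and on the data set, but not on the randomly chosen column $s$.

### 3.2 Local Convergence Analysis

**Lemma 3.2.** *In the ideal ICA model there is a constant $C$ such that*

$$
|\zeta_l(x)|\le C\,x_l^2\qquad\text{for all } x\in S^{m-1} \text{ and } l=1,\dots,m. \tag{9}
$$

*Proof.* The variable $u=y-x_ls_l$ is independent of $s_l$. By (1), $\mathbb E[s_l\,\eta(u)]=0$ and $\mathbb E[s_l^2\,\eta'(u)]=\mathbb E[\eta'(u)]$. Hence the $l$-th coordinate of (8) is

$$
\zeta_l(x)=x_l\,\mathbb E\big[\eta'(y)-\eta'(u)\big]-\mathbb E\Big[s_l\big(\eta(y)-\eta(u)-x_ls_l\,\eta'(u)\big)\Big]. \tag{10}
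$$

Let $R$ be the largest norm of a sample, so that $|y|,|u|,|s_l|\le R$. As $\eta''(t)$ is continuous in $(x,t)$, its modulus has a maximum $K$ on $S^{m-1}\times[-R,R]$. Since $y-u=x_ls_l$, Taylor's theorem bounds the two terms of (10) by $KR\,x_l^2$ and $\frac12KR^3x_l^2$. □

We can now prove Theorem 4.1 of [7]. The condition $\tau(e_k)\ne0$ is the standing assumption made there after Lemma 4.2. Without it, $\psi(e_k)$ is undefined.

**Theorem 3.1.** *In the ideal ICA model, let $\tau(e_k)\neq0$. Then $e_k$ is a fixed point of $\psi$, and ANNICA converges to it locally quadratically. That is, there are $c,\delta>0$ such that, for every $x\in S^{m-1}$ with $\|x-e_k\|\le\delta$,*

$$
\|\psi(x)-e_k\|\le \sqrt2\,c\,\|x-e_k\|^2, \tag{11}
$$

*and the iterates starting at $x$ are well defined and converge to $e_k$.*

*Proof.* Write $r=\|x-e_k\|$. By (9) and the continuity of $\tau$, there are $c\ge1$ and $0<\delta\le1/(2c)$ such that $r\le\delta$ implies $\tau(x)\ne0$ and

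$$
\sum_{l\ne k}|F_l(x)|\le c\sum_{l\neq k}x_l^2\le c\,r^2<1 .
$$

For such $x$ we have $x_k>0$, and $x_kF_k=1-\sum_{l\ne k}x_lF_l>0$ by (6). Thus $0<\psi_k\le1$. Using $\|F\|\ge1$, we get

$$
\|\psi(x)-e_k\|^2=2(1-\psi_k)\le2(1-\psi_k^2)\le2\sum_{l\neq k}F_l^2\le2c^2r^4 .
$$

This is (11), and the case $r=0$ gives $\psi(e_k)=e_k$. Since $\sqrt2\,c\,r^2\le r/\sqrt2$, the iterates stay within distance $\delta$ of $e_k$ and converge to it. □

The proof gives more than the theorem asks. By (6) and (9), $|\psi_l(x)|\le Cx_l^2/|\tau(x)|$ wherever $\psi$ is defined. Near $e_k$, therefore, each unwanted source is suppressed quadratically on its own. This is a nonparametric counterpart of the coordinatewise cubing in FastICA with the kurtosis contrast [3].

## 4 Unbounded Sources

Section 3 applies word for word to any bounded random vector satisfying (1). One may also read the ideal model as a statement about population means of unbounded sources, for which [7] specifies no integrability conditions. The same proof then works, with growth bounds in place of compactness.

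**Proposition 4.1.** *Let $\phi(t)=e^{-t^2/2}/\sqrt{2\pi}$. Lemmas 3.1 and 3.2 and Theorem 3.1 hold for every random vector $s$ satisfying (1) and $\mathbb E\|s\|^3<\infty$.*

*Proof.* We write $\lesssim$ for an inequality up to a factor depending only on the law of $s$. For $j\le3$ we have $|\phi^{(j)}(t)|\lesssim(1+|t|)^j\phi(t)$.

We first bound the two terms of $\eta$. If $a$ is increasing, $b$ is decreasing and $v,\bar v$ are independent copies, then $(a(v)-a(\bar v))(b(v)-b(\bar v))\le0$. Taking means gives $\mathbb E[a(v)b(v)]\le\mathbb E[a(v)]\,\mathbb E[b(v)]$. With $v=|t-y|$, $a(v)=(1+v)^j$ and $b=\phi$, we obtain

$$
|p^{(j)}(t)|\lesssim\mathbb E\big[(1+|t-y|)^j\big]\,p(t)\lesssim(1+|t|)^j\,p(t),\qquad j\le3. \tag{12}
$$

On an interval $J$ of length one we have $p\ge\phi(1)\Pr(y\in J)$, so $\mathbb E[\mathbf 1_{y\in J}/p(y)]\le1/\phi(1)$. Summing over the intervals $[t+\nu,t+\nu+1)$, $\nu\in\mathbb Z$, gives

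$$
\mathbb E\left[\sup_{|\theta|\le1}\frac{|\phi^{(j)}(y-t-\theta)|}{p(y)}\right]\lesssim1,\qquad j\le3. \tag{13}
$$

These bounds justify the differentiation under the mean and the changes in the order of averaging in Lemma 3.1. They also show that $\eta$ is twice continuously differentiable, with

$$
|\eta^{(j)}(t)|\lesssim(1+|t|)^{j+1},\qquad j=0,1,2 .
$$

Consequently, for all real $u$ and $d$,

$$
\begin{aligned}
|\eta'(u+d)-\eta'(u)|&\lesssim(1+|u|)^3\,(|d|+d^2),\\
|\eta(u+d)-\eta(u)-d\,\eta'(u)|&\lesssim(1+|u|)^3\,d^2 .
\end{aligned}
$$

For $|d|\le1$ this is Taylor's theorem, and for $|d|>1$ each term is bounded separately. Insert these estimates into (10) with $d=x_ls_l$. The independence of $u$ and $s_l$ gives

$$
|\zeta_l(x)|\lesssim x_l^2\;\mathbb E\big[(1+|u|)^3\big]\;\mathbb E\big[|s_l|+s_l^2+|s_l|^3\big]\lesssim x_l^2 ,
$$

which is Lemma 3.2.

It remains to check that $\tau$ is continuous. The identity $t\phi'(t)=-\phi''(t)-\phi(t)$ turns (2) and (3) into

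$$
\tau(x)=1+\mathbb E\left[3\,\frac{p''(y)}{p(y)}-\frac{p'(y)^2}{p(y)^2}\right]. \tag{14}
$$

The integrand is continuous in $x$, because $\phi,\phi',\phi''$ are bounded and continuous. By (12) its modulus is $\lesssim(1+\|s\|)^2$, so dominated convergence applies. The proof of Theorem 3.1 is now unchanged. □

## 5 Examples

*Example 1.* The hypotheses of Theorem 3.1 can be met by a finite sample. Let the columns of $S$ be the $2^m$ vectors in $\{-1,1\}^m$, so that (1) holds, and take the Gaussian kernel. Put $\alpha=1/(1+e^2)$. At $x=e_k$ we have $y=\pm1$, $|p'(y)/p(y)|=2\alpha$ and $p''(y)/p(y)=4\alpha-1$. By (14),

$$
\tau(e_k)=-2+12\alpha-4\alpha^2\approx-0.63 ,
$$

so the theorem applies to every $e_k$.

*Example 2.* Independence in (1) must be exact if the limit is to be $e_k$ itself. For $m\ge2$, rotate the sample of Example 1 by an orthogonal matrix $Q$ close to $I$ with $Qe_k\neq e_k$. The new sample is centred, white and arbitrarily close to an ideal one. By Theorem 3.1 in the rotated coordinates, ANNICA started at $e_k$ converges to $Qe_k$. Hence $e_k$ is no longer a fixed point.
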